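# Approximate K-Means++ by a Single Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The seeding algorithm K-MC² replaces each $D^2$-sampling step of `k-means++` by a short Markov chain. Bachem, Lucic, Hassani, and Krause proved that, under two assumptions on the data, it is $\mathcal{O}(\log k)$-competitive and runs in sublinear time. We give a simpler proof. The main idea is that K-MC² behaves exactly like `k-means++` until one of its chains fails, and that a chain is unlikely to fail while the quantization error is large. One union bound turns this into the guarantee. No mixing theorem or total variation calculation is needed, and the only imported result is the guarantee for `k-means++` itself. The proof also gives slightly more: the chain length and the running time both drop by a factor of $\log k$.

## 1 Introduction

K-Means clustering asks for $k$ centers that represent $n$ points in $\mathbb{R}^d$ with the least total squared error. The standard way to choose initial centers is `k-means++` (Arthur and Vassilvitskii, 2007), which is $\mathcal{O}(\log k)$-competitive in expectation but reads the whole dataset once per center. Bachem et al. (2016a) avoid these passes by drawing each center from a Markov chain of length $m$. Their main theorem states that, under two assumptions on the data, the resulting algorithm K-MC² keeps the $\mathcal{O}(\log k)$ guarantee with $m=\mathcal{O}(k\log^2 n\log k)$.

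Why should such short chains suffice? The original proof shows that the output distributions of the two algorithms are close. It imports a convergence theorem for Metropolis chains, applies it with the worst possible set of centers, and propagates total variation distance through the rounds. It then converts this distance into quantization error by a change of measure conditioned on the first center, bounds the expected error of that center, and tunes an accuracy parameter.

This detour can be avoided because a single quantity, the current quantization error, governs both sides of the problem. It bounds the damage that a failed chain can do, and the probability of failure is exponentially small in it.

**Our Contributions.** We couple the two algorithms and look at the quantization error at the first failure. For a dataset of diameter $\Delta$ and any $m\ge1$, this gives from first principles

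$$\mathbb{E}[\phi_{\text{K-MC}^2}]\le \mathbb{E}[\phi_{\texttt{k-means++}}]+(1+\ln k)\,\frac{n\Delta^2}{m}. \tag{1}$$

The main theorem of Bachem et al. (2016a) follows at once, already for $m=\mathcal{O}(k\log^2 n)$ (Theorem 2). Their total variation bound is a by-product of the same coupling (Theorem 1). The complete proofs are in Sections B and C of the Appendix. Separately, Section A gives short proofs that samples from natural distributions satisfy the two assumptions.

## 2 Background & Related Work

**K-Means clustering.** Let $\mathcal{X}$ consist of $n$ points in $\mathbb{R}^d$, with repeated points treated as distinct elements. Denote its mean by $\mu(\mathcal{X})$ and its diameter by $\Delta$. The quantization error of a set of centers $C$ is

$$\phi_C=\sum_{x\in\mathcal{X}}\mathrm{d}(x,C)^2,\qquad \mathrm{d}(x,C)=\min_{c\in C}\|x-c\|_2 .$$

Adding centers never increases it. We write $\phi^k_{OPT}$ for its minimum over sets of at most $k$ centers, so that $\phi^1_{OPT}=\phi_{\{\mu(\mathcal{X})\}}$. As in the original analysis, we assume $\phi^k_{OPT}>0$.

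**k-means++ seeding.** The first center is a uniformly random data point. Each of the other $k-1$ is obtained by *$D^2$-sampling*, that is, it is drawn from

$$p_C(x)=\mathrm{d}(x,C)^2/\phi_C ,$$

where $C$ is the current set of centers. Arthur and Vassilvitskii (2007) proved that on every dataset the error of this seeding satisfies

$$\mathbb{E}[\phi_{\texttt{k-means++}}]\le 8(\ln k+2)\,\phi^k_{OPT}. \tag{2}$$

Like the original proof, ours uses (2) only in the final step.

**Related work.** The closest argument to ours is the analysis by Bachem et al. (2016b) of AFK-MC², a variant with a nonuniform proposal distribution. They observe that in each round either the error is already small or the chain is close to $D^2$-sampling. We owe this idea to them. They implement it with two accuracy parameters, a case distinction and an induction over the rounds, on top of a cited mixing bound. Here a tail bound for one random variable takes the place of these steps. Shah, Agrawal, and Jaiswal (2025; 2026) replace the chain by rejection sampling and analyze the resulting perturbed version of `k-means++`. The constant in (2) was improved by Makarychev, Reddy, and Shan (2020) and Reddy (2026), and such improvements transfer through (1).

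Our view of a single chain is classical. The convergence rate of the independence sampler is given by Liu (1996) and Mengersen and Tweedie (1996), and Grunau and Rozhoň (2020) use a mixture form of it for K-Means with outliers. Proposals that are accepted from every state underlie the perfect samplers of Murdoch and Green (1998) and Corcoran and Tweedie (2002). Lemma 1 is a forward-time version of their observation, which we prove but do not claim as new. What we add is the passage from this lemma to (1).

## 3 Exact $D^2$-sampling within the Chain

Fix a nonempty set $C\subset\mathcal{X}$ of at most $k$ centers and let $w(x)=\mathrm{d}(x,C)^2$.

**MCMC approximation.** Draw candidates $y_1,\dots,y_m$ uniformly from $\mathcal{X}$ and numbers $u_1,\dots,u_m$ uniformly from $(0,1)$, all independently. The chain starts at $x_1=y_1$ and continues with

$$x_j=\begin{cases}y_j&\text{if } w(y_j)>u_j\,w(x_{j-1}),\\ x_{j-1}&\text{otherwise.}\end{cases} \tag{3}$$

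This is the Metropolis-Hastings rule of Bachem et al. (2016a) with the denominator cleared.

Let $W=\max_{x\in\mathcal{X}}w(x)$, and call step $j\in\{1,\dots,m\}$ a *hit* if $w(y_j)>u_jW$. At a hit, the chain moves to $y_j$ regardless of its previous state. The chain *succeeds* if it has at least one hit and *fails* otherwise. These notions serve only the analysis, so the algorithm need not know $W$.

**Lemma 1.** *The chain fails with probability at most $\exp\big(-\frac{m\,\phi_C}{nW}\big)$. Conditioned on success, $x_m$ has distribution exactly $p_C$.*

The proof is in Section B of the Appendix.

## 4 Coupling K-MC² with K-Means++

K-MC² runs one chain for each center after the first (Algorithm 1). A round compares $m$ candidates with fewer than $k$ centers, so the total complexity is $\mathcal{O}(mk^2d)$.

> **Algorithm 1** K-MC² (Bachem et al., 2016a)
>
> **Require:** $\mathcal{X}$, $k$, $m$
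>
> 1. Draw $c_1$ uniformly from $\mathcal{X}$ and set $C_1=\{c_1\}$.
> 2. In round $i=2,\dots,k$, run the chain (3) for $C=C_{i-1}$ with fresh randomness and set $C_i=C_{i-1}\cup\{x_m\}$.
> 3. Return $C_k$.

By Lemma 1, a run of `k-means++` may simply copy the centers of K-MC² for as long as the chains succeed.

**Lemma 2.** *K-MC² and `k-means++` can be run on one probability space so that they return the same centers whenever no round fails.*

Bounding the probability of a failure recovers the convergence theorem of Bachem et al. (2016a). We record it for completeness. It plays no part in the proof of the main theorem.

**Theorem 1.** *Let $0<\epsilon<1$ and $\gamma'=\max_{C\subset\mathcal{X},\,1\le|C|\le k}\ \max_{x\in\mathcal{X}} n\,p_C(x)$. If $m\ge\gamma'\ln(k/\epsilon)$, then the output distributions of K-MC² and `k-means++` are within total variation distance $\epsilon$. This accuracy is thus reached with complexity $\mathcal{O}(\gamma'k^2d\log\frac{k}{\epsilon})$.*

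Both statements are proved in Section B of the Appendix.

## 5 Analysis

The main theorem is phrased in terms of two parameters of the dataset,

$$\alpha=\frac{n\max_{x\in\mathcal{X}}\mathrm{d}(x,\mu(\mathcal{X}))^2}{\phi^1_{OPT}},\qquad \beta=\frac{\phi^1_{OPT}}{\phi^k_{OPT}} .$$

As in the original analysis, they enter through the triangle inequality. Since $\Delta\le2\max_x\mathrm{d}(x,\mu(\mathcal{X}))$,

$$n\Delta^2\le4\alpha\beta\,\phi^k_{OPT}. \tag{4}$$

**Tail behavior.** The first assumption rules out extreme outliers. It holds with high probability for samples from a distribution with exponential tails (Section A.1).

**(A1)** $\quad\alpha=\mathcal{O}(\log^2 n)$.

**Nondegeneracy.** The second rules out data that is almost concentrated on $k$ points. It holds with high probability for samples from a distribution that has finite variance and is roughly uniform on some ball of dimension at least two (Section A.2).

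**(A2)** $\quad\beta=\mathcal{O}(k)$.

**Solution quality of K-MC².** In the coupling, K-MC² loses at most the error it has when a round first fails. By Lemma 1, this loss has an exponential tail on the scale $n\Delta^2/m$. Taking its expectation yields (1), and with (4) the main theorem.

**Theorem 2.** *For all $k,m\ge1$,*

$$\mathbb{E}[\phi_{\text{K-MC}^2}]\le\Big(8(\ln k+2)+\frac{4\alpha\beta}{m}(1+\ln k)\Big)\phi^k_{OPT}.$$

*Hence K-MC² is $\mathcal{O}(\log k)$-competitive in expectation for every $m\ge\alpha\beta$. Under (A1) and (A2), a chain length $m=\mathcal{O}(k\log^2n)$ suffices, for a total complexity of $\mathcal{O}(k^3d\log^2n)$.*

The proof is in Section C of the Appendix. The bound improves as $m$ grows, so it contains Theorem 2 of Bachem et al. (2016a), which has chain length $\mathcal{O}(k\log^2n\log k)$ and complexity $\mathcal{O}(k^3d\log^2n\log k)$. With chains of that order, the excess over `k-means++` is only $\mathcal{O}(1)\,\phi^k_{OPT}$, as in their analysis.

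## 6 Conclusion

The guarantee for K-MC² follows from two facts: a successful chain returns an exact $D^2$-sample, and the error at the first failure has an exponential tail. Arguing in this way removes the approximation of distributions from the proof and a factor of $\log k$ from the running time. The algorithm is unchanged, and we refer to Bachem et al. (2016a) for experiments.

## A Formal Statement of the Assumptions

This section reproves Theorems 3–5 of Bachem et al. (2016a). It is needed only to derive (A1) and (A2) from a model of the data.

Let $\mathcal{X}$ be an i.i.d. sample from a distribution $F$ with mean $\mu$ and variance $\sigma^2=\mathbb{E}\,\mathrm{d}(x,\mu)^2\in(0,\infty)$. Constants may depend on $F$, and "w.h.p." means with probability tending to one as $n\to\infty$. The empirical variance $\phi^1_{OPT}/n$ converges to $\sigma^2$ by the law of large numbers, so w.h.p.

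$$n\sigma^2/2\le\phi^1_{OPT}\le2n\sigma^2. \tag{5}$$

### A.1 Tail behavior of $F$

**Theorem 3.** *Suppose there are $c,t>0$ with $\mathbb{P}[\mathrm{d}(x,\mu)>r]\le ce^{-rt}$ for all $r>0$. Then w.h.p. $\alpha=\mathcal{O}(\log^2n)$. If $F$ has bounded support, then w.h.p. $\alpha=\mathcal{O}(1)$.*

*Proof.* As in the original proof, take $r=2\ln(n)/t$. With probability at least $1-c/n$, the ball of radius $r$ around $\mu$ contains $\mathcal{X}$, and hence also $\mu(\mathcal{X})$. Then (5) gives $\alpha\le8r^2/\sigma^2$. For bounded support, a constant $r$ will do. □

### A.2 Nondegeneracy of $F$

We use the volume argument familiar from quantization theory (see Graf and Luschgy, 2000). For $d'\ge2$, its exponent $2/d'$ is at most the exponent $\min\{1,4/d'\}$ of Bachem et al. (2016a), so (A2) follows. Shah, Agrawal, and Jaiswal (2026) obtain the same exponent for densities on compact manifolds.

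**Theorem 4.** *Suppose that $F(B)>0$ for a $d'$-dimensional ball $B$, and that on $B$ the distribution $F$ has a density whose values differ by at most a constant factor. Then there is a constant $c_0>0$ such that, for $k\le c_0n$, w.h.p. $\beta=\mathcal{O}(k^{2/d'})$.*

*Proof.* Fix a $d'$-dimensional cube in $B$, of side $\ell$. The density is bounded below, so $F$ is at least $a$ times the uniform distribution on this cube for some $a>0$. Let $s=\lceil2(2k)^{1/d'}\rceil$ and cut the cube into $M=s^{d'}=\mathcal{O}(k)$ cells of side $h=\ell/s$.

Any union of at least $M/2$ cells has probability at least $a/2$. By the Chernoff bound, every such union contains at least $an/4$ data points, except with probability at most $2^Me^{-an/16}$. This tends to zero if $c_0$ is small enough.

Now take any $k$ centers. An open ball of radius $h/2$ meets at most two layers of cells along each axis, and hence at most $2^{d'}$ cells. As $2^{d'}k\le M/2$, at least $M/2$ cells are at distance at least $h/2$ from all centers. Therefore

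$$\phi^k_{OPT}\ge\frac{an}{4}\cdot\frac{h^2}{4}=\Omega\big(nk^{-2/d'}\big),$$

and (5) completes the proof. □

## B Proof of Theorem 1

We begin with the two lemmas, which are also all that Section C needs.

*Proof of Lemma 1.* For every step $j$ and every $y\in\mathcal{X}$,

$$\mathbb{P}[\,y_j=y\text{ and step }j\text{ is a hit}\,]=\frac1n\cdot\frac{w(y)}{W}=\frac{\phi_C}{nW}\,p_C(y). \tag{6}$$

So the steps are hits independently with probability $\theta=\phi_C/(nW)$, and the chain fails with probability $(1-\theta)^m\le e^{-m\theta}$.

Condition on the first hit being at step $j$. Then $x_j=y_j$, which has distribution $p_C$ by (6). The conditioning does not involve the later pairs $(y_l,u_l)$, so the remaining steps are ordinary transitions. These preserve $p_C$, because for $x\ne y$

$$p_C(x)\,\mathbb{P}[x\to y]=\frac{\min\{w(x),w(y)\}}{n\,\phi_C} \tag{7}$$

is symmetric in $x$ and $y$. Thus $x_m$ has distribution $p_C$, whatever the value of $j$. □

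*Proof of Lemma 2.* Let a second run copy the centers of K-MC² until a round fails. In that round and all later ones, it performs its own $D^2$-sampling with fresh randomness. Condition on all earlier rounds and on whether the current round fails. A copied center is then an exact $D^2$-sample by Lemma 1, and a fresh center is one by construction. So the second run is distributed as `k-means++`. □

*Proof of Theorem 1.* In every round $nW/\phi_C\le\gamma'$. By Lemma 1, some round fails with probability at most $ke^{-m/\gamma'}\le\epsilon$. Otherwise the two runs of Lemma 2 agree, so the probabilities they assign to any set of outputs differ by at most $\epsilon$. □

## C Proof of Theorem 2

*Proof.* Couple the algorithms as in Lemma 2. Let $Z=\phi_{C_{i-1}}$ if round $i$ is the first to fail, and let $Z=0$ if no round fails. In the first case the final error of K-MC² is at most $Z$, and in the second the two outputs agree. Either way,

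$$\phi_{\text{K-MC}^2}\le\phi_{\texttt{k-means++}}+Z .$$

Put $L=n\Delta^2/m$. Centers are data points, so $W\le\Delta^2$. By Lemma 1, given the earlier rounds, round $i$ fails with probability at most $\exp(-\phi_{C_{i-1}}/L)$. For $t\ge0$, it follows that

$$\mathbb{P}[Z>t]\le\sum_{i=2}^k\mathbb{P}[\,\phi_{C_{i-1}}>t\text{ and round }i\text{ fails}\,]\le ke^{-t/L}.$$

Therefore

$$\mathbb{E}[Z]\le\int_0^\infty\min\{1,ke^{-t/L}\}\,dt=(1+\ln k)\,L .$$

This proves (1), and inserting (2) and (4) gives the stated bound. Under (A1) and (A2) we have $\alpha\beta=\mathcal{O}(k\log^2n)$, and for $m$ of this order the complexity $\mathcal{O}(mk^2d)$ is $\mathcal{O}(k^3d\log^2n)$. □

**Remark.** The same proof covers AFK-MC² (Bachem et al., 2016b). That algorithm draws its candidates from $q(x)=\frac{\mathrm{d}(x,c_1)^2}{2\phi_{C_1}}+\frac1{2n}$ and applies (3) with $w(x)=\mathrm{d}(x,C)^2/q(x)$, so that $W\le2\phi_{C_1}$. The right-hand sides of (6) and (7) become $(\phi_C/W)\,p_C(y)$ and $q(x)q(y)\min\{w(x),w(y)\}/\phi_C$. Conditioned on $c_1$, the argument therefore applies with $L=2\phi_{C_1}/m$. Since $\mathbb{E}[\phi_{C_1}]=\frac1n\sum_{x,y}\|x-y\|_2^2=2\phi^1_{OPT}$, the expected excess over `k-means++` is at most $\epsilon\,\phi^1_{OPT}$ as soon as $m\ge4(1+\ln k)/\epsilon$. The original analysis uses $m=1+\frac8\epsilon\log\frac{4k}{\epsilon}$.
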